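# Offset Surrogate Losses for Statistical Inference in High-Dimensional Generalized Linear Models with Only the Mean Specified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a generalized linear model (GLM) with $p\asymp n$ Gaussian covariates when only the conditional mean is modeled. In fixed dimension, this hypothesis makes the convex surrogate (quasi-likelihood) estimator consistent. We show that the guarantee is lost in high dimensions. For every non-affine link in a standard smoothness class, the estimate of a null coefficient can converge to a nonzero constant, even if any prescribed finite number of conditional moments is correct. We repair the estimator by inserting an offset $-\eta Y$ in the link, and prove that no other smooth convex loss is robust. The state evolution of the repaired estimator involves only the signal strength and $\mathbb E[Y^2]$. It yields confidence intervals with asymptotically exact coverage under arbitrary heteroskedasticity.

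## 1. Introduction

Let a feature vector $X\in\mathbb R^p$ and a real response $Y$ satisfy
$$\mathbb E[Y\mid X]=g(X^\top\beta),\tag{1}$$
where $g$ is a known nondecreasing inverse link. From $n$ independent copies of $(X,Y)$ we seek a confidence interval for a coordinate $\beta_j$ when
$$\kappa:=p/n\to\kappa_0\in(0,\infty).\tag{2}$$

Sawaya, Uematsu and Imaizumi [SUI23] construct such an interval from two ingredients. The first is the surrogate estimator, which minimizes $\sum_i\{G(X_i^\top b)-Y_iX_i^\top b\}+n\lambda\|b\|^2/2$ with $G'=g$. The second is an estimate of the signal strength $\gamma^2=\mathrm{Var}(X^\top\beta)$ from moments of $Y$. They insert this estimate into a state evolution (SE) system that describes the bias and variance of the surrogate estimator.

The surrogate risk and their first-moment equation are both justified by (1) alone. In fixed dimension nothing more is needed, which is the main appeal of quasi-likelihood [Wed74, GMT84]. The SE system, however, requires a single-index law $Y=h(X^\top\beta,\varepsilon)$ from a known parametric family. For binary responses this follows from (1). For counts or continuous responses it is a strong restriction: no covariate may affect the dispersion except through the mean.

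We ask whether moment-based inference is possible under (1) alone, and with which loss. The surrogate loss turns out to fail. The remedy is to change its estimating equation, written here for $\lambda=0$, to
$$\sum_{i=1}^nX_i\{Y_i-g(X_i^\top b-\eta Y_i)\}=0,$$
where $\eta$ is one of the SE parameters. Our contributions are as follows.

- **Failure.** The surrogate estimate of a null coefficient can have a bias of constant order, so that coverage tends to zero. Knowing the joint law of $(X^\top\beta,Y)$ and finitely many conditional moments does not prevent this (Theorem 1).
- **Characterization.** A smooth convex loss is immune to this failure if and only if it is an offset surrogate loss whose offset equals its own SE parameter (Theorem 2). This is a proportional-regime counterpart of the characterization of pseudo-likelihoods in [GMT84].
- **Inference.** The SE system of the offset estimator always has a solution and depends only on $\kappa$, $\gamma$ and $\mathbb E[Y^2]$. With one further mixed moment, it gives exact asymptotic coverage when the noise depends arbitrarily on all $p$ covariates (Theorem 3). For every non-affine link, some offset estimator is strictly more precise than rescaled least squares (Proposition 2).

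### 1.1. Related Works and Comparison

SE-based inference for logistic regression is due to [SC19, ZSC22], and [SUI23] extends it to GLMs. Bellec [Bel22] removes the need to know the law of $Y$ given the index, but keeps the single-index assumption.

Estimators that are linear in $Y$ do not suffer from the failure studied here. Cattaneo, Jansson and Newey [CJN18] give heteroskedasticity-robust inference for least squares with many covariates. Chen, Liu and Mukherjee [CLM24] obtain root-$n$ estimators under (1) by rescaling linear statistics. Their normal limit is stated for second and fourth conditional moments that depend on the same index. We know of no earlier interval based on a nonlinear GLM fit that is valid under (1) and (2) without an index assumption on the noise.

| Method | Model for $Y$ given $X$ | Nonlinear fit | $p\asymp n$ |
|---|---|---|---|
| [Wed74, GMT84] | mean | ✓ | |
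| [CJN18] | linear mean | | ✓ |
| [CLM24] | mean, and index-type moments for normality | | ✓ |
| [SUI23] | parametric single index | ✓ | ✓ |
| [Bel22] | single index | ✓ | ✓ |
| This paper | mean | ✓ | ✓ |

Our proofs use an SE system with a vector unknown (Proposition 3), whose form is not new. Such a system is derived for concentrated data in [YLTL26], partly heuristically; see also [ZLTL26] and the central limit theorem in [Lou26]. We prove the version we need, which has rate $n^{-1/2}$, allows $\lambda=0$ and assumes no concentration of $(X,Y)$.

Several ideas come from elsewhere. The leave-one-out expansions follow El Karoui [EK18], and their combination with Stein's method is in the spirit of [Cha10]. Convexity is used to study SE systems in [BK23], and losses are designed through their proximal maps in [BBEY13]. It is classical that the $O(1/n)$ bias of a nonlinear estimator involves the conditional variance [RSU96]. A response-dependent offset also appears, for a different purpose, in the conditional score for measurement error [SC87].

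### 1.2. SE-Based Confidence Interval: Single-Index Case

For a loss $\ell(t,y)$ that is convex in $t$, and for $\eta>0$, define $\psi=\psi(\omega,y)$ and $\chi=\chi(\omega,y)$ by
$$\psi=-\ell'(\omega+\eta\psi,y),\qquad \chi=-\partial_\omega\psi=\frac{\ell''}{1+\eta\ell''}(\omega+\eta\psi,y).\tag{3}$$
Let $Z=X^\top\beta$, and let $Q\sim\mathcal N(0,1)$ be independent of everything else. With $\psi,\chi$ evaluated at $(\mu Z+sQ,Y)$, the SE system for $(\mu,s,\eta)$ is
$$\mathbb E[Z\psi]=\lambda\mu\gamma^2,\qquad \eta(\lambda+\mathbb E\chi)=\kappa,\qquad \eta^2\mathbb E\psi^2=\kappa s^2.\tag{4}$$
For the surrogate loss this is the system of [SUI23], with $s=\sqrt\kappa\sigma$. Writing $\tau_j^2=\mathrm{Var}(X_j\mid X_{-j})$, their interval is
$$\frac{\hat\beta_j}{\hat\mu}\pm z_{1-\alpha/2}\frac{\hat s}{\sqrt{\kappa n}\,\hat\mu\hat\tau_j}.\tag{5}$$

### 1.3. Notation

Primes on $\ell$ are derivatives in $t$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_4$ for the $\ell_4$ norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. The statement $\zeta=O_*(a_n)$ means that $\mathbb E\|\zeta\|^q\le C_qa_n^q$ for every $q$ and all $n\ge n_q$. Constants depend only on those in the assumptions.

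## 2. Preliminary

### 2.1. Generalized Linear Model with Unspecified Noise

The law of $(X,Y)$ may change with $n$. It satisfies (1), and $X\sim\mathcal N_p(0,\Sigma)$. We work in either regime of [SUI23]:

- **(i)** $\lambda>0$ is fixed, $\Sigma=I_p$, and $\kappa_0\in(0,\infty)$.
- **(ii)** $\lambda=0$, $\Sigma$ is unknown and positive definite, and $\kappa_0\in(0,1)$.

Put
$$M=\mathbb E[Y^2],\qquad \sigma_e^2=\mathbb E\,\mathrm{Var}(Y\mid X)=M-\mathbb E g(Z)^2,\qquad c=c(\gamma)=\mathbb E[Zg(Z)]/\gamma^2.$$

**Assumption 1.**

- (A1) $\gamma\to\gamma_0\in(0,\infty)$.
- (A2) $g$ is continuous, nondecreasing and nonconstant, and $|g(z)|\le C\exp(C|z|^{2-\delta})$ for some $C>0$ and $\delta\in(0,2)$.
- (A3) $\sup_n\mathbb E|Y|^q<\infty$ for every $q$, and $\liminf_n\sigma_e^2>0$.

This assumption is in force throughout. It gives $c>0$ and allows the exponential link.

### 2.2. Our Goal

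We want an interval whose coverage tends to $1-\alpha$ along every sequence of laws satisfying Assumption 1. In particular, the covariate under test may be the one that drives the noise.

## 3. Method

The method has three parts: an offset estimator, moment estimates for its SE system, and a variance correction.

### 3.1. Offset Surrogate Estimator

#### 3.1.1. Definition

A *working link* is a function $w\in C^3(\mathbb R)$ such that $w',w'',w'''$ are bounded and $w'\ge0$. In regime (ii) we also require $\inf w'>0$. One may take $w=g$ when $g$ qualifies, but any working link is allowed. With $W'=w$ and an offset $\nu\ge0$, define
$$\ell_\nu(t,y)=W(t-\nu y)-yt,\qquad \hat\beta(\nu)=\arg\min_b\Big\{\sum_{i=1}^n\ell_\nu(X_i^\top b,Y_i)+\frac{n\lambda}2\|b\|^2\Big\}.$$
This is an ordinary convex GLM fit with offsets $-\nu Y_i$. The surrogate estimator is the case $w=g$, $\nu=0$.

#### 3.1.2. SE System for the Offset Estimator

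Let $\phi_\eta=w\circ(\mathrm{id}+\eta w)^{-1}$. Solving (3) for the loss $\ell_\nu$ gives
$$\psi(\omega,y)=y-\phi_\eta\big(\omega+(\eta-\nu)y\big).\tag{6}$$
Here $\omega$ represents a leave-one-out prediction, and $\eta$ measures how strongly an observation pulls its own fitted value. For $\nu=0$, this pull sends $y$ through a nonlinear function, so the whole conditional law matters. For $\nu=\eta$, the score is affine in $y$, and (4) becomes
$$\kappa\mu=\eta\,c(\gamma),\qquad \kappa=\eta\{\lambda+\mathbb E\phi_\eta'(\omega)\},\qquad \kappa s^2=\eta^2V,\tag{7}$$
where $Z\sim\mathcal N(0,\gamma^2)$, $\omega=\mu Z+sQ$, and
$$V=M-\mathbb Eg(Z)^2+\mathbb E\{g(Z)-\phi_\eta(\omega)\}^2 .$$

**Proposition 1.** Let $\gamma>0$, $M>\mathbb Eg(Z)^2$ and $\kappa>0$, with $\kappa<1$ in regime (ii). Then (7) has a solution $(\mu,s,\eta)\in(0,\infty)^3$. When $(\kappa,\gamma,M)$ ranges over a compact set of such triples, all these solutions lie in a compact subset of $(0,\infty)^3$.

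Uniqueness will not be needed.

### 3.2. Moment-Based Estimation for SE Parameters

Let $\tilde M=n^{-1}\sum_iY_i^2$, and let $\tilde\gamma$ be any estimator with $\tilde\gamma-\gamma=O_p(n^{-1/2})$. For asymmetric links one can use the first-moment estimator of [SUI23]. Appendix A.2 gives a choice for every link.

To separate the offset from the data without splitting the sample, we use Le Cam's discretization on a randomly shifted grid. Fix $n^{-1/2}\ll\epsilon_n\ll n^{-1/4}$, draw an independent $U\sim\mathrm{Unif}[0,1]$, and put $[x]=\epsilon_n(\lfloor x/\epsilon_n+U\rfloor-U)$. Set $\hat\gamma=[\tilde\gamma]$ and $\hat M=[\tilde M]$.

Let $(\hat\mu,\hat s,\hat\eta)$ be the lexicographically smallest solution of (7) at $(\kappa,\hat\gamma,\hat M)$, and let $\hat V$ be the corresponding value of $V$. These exist with probability tending to one. The proposed estimator is $\hat\beta(\hat\eta)$.

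### 3.3. Confidence Interval

Let $\xi_j=(X_j-\mathbb E[X_j\mid X_{-j}])/\tau_j$. Heteroskedasticity enters through the single number $\Delta_j=\mathbb E[(\xi_j^2-1)Y^2]$.

In regime (i), put $\hat\tau_j=1$ and $\hat\Delta_j=n^{-1}\sum_i(X_{ij}^2-1)Y_i^2$. In regime (ii), let $r\in\mathbb R^n$ be the least squares residual of the $j$th design column on the others, and put
$$\hat\tau_j^2=\frac{\|r\|^2}{n-p+1},\qquad \hat\Delta_j=\frac1{n-p}\sum_{i=1}^n\Big(\frac{nr_i^2}{\|r\|^2}-1\Big)Y_i^2 .$$
The proposed interval is
$$\mathcal{CI}_j=\frac{\hat\beta_j(\hat\eta)}{\hat\mu}\pm z_{1-\alpha/2}\frac{(\hat V+\hat\Delta_j)^{1/2}}{\sqrt n\,\hat\tau_j\,c(\hat\gamma)}.\tag{8}$$
If any quantity in (8) is undefined, we report $\mathbb R$.

## 4. Theory

### 4.1. Failure of the Surrogate Estimator

In this subsection and the next, $\Sigma=I_p$, $\gamma$ is fixed, and $\beta_1=0$.

A *reference model* is a fixed family of laws $(P_z)_{z\in\mathbb R}$ with means $g(z)$ and a common unbounded support $\mathcal Y$, such that $Y\mid Z\sim P_Z$ satisfies (A3). Gaussian, Poisson and gamma models are examples. Let $\mathcal P$ be the class of sequences of laws that satisfy (1) and $Y\mid Z\sim P_Z$. Its *single-index member* has $Y\mid X\sim P_Z$. All members share the joint law of $(Z,Y)$, and hence every moment of $Y$ and the system (4).

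**Theorem 1.** Let $g$ be a non-affine working link, and let $\hat\beta$ be the surrogate estimator.

(a) Take $P_z=\mathcal N(g(z),\sigma_e^2)$, an integer $D\ge1$ and $\delta\in(0,1/2]$. There is a member of $\mathcal P$ for which $\hat\beta_1$ converges in probability to a nonzero constant. Under it, the law of $Y$ given $X$ has the same first $D$ moments as $P_Z$, and its density relative to $P_Z$ lies in $[1-\delta,1+\delta]$.

(b) Suppose that $g$ is also convex. Let $Y=g(Z)+\varsigma(X_1)e$, where $e\sim\mathcal N(0,1)$ is independent of $X$ and $\varsigma$ is bounded, positive and strictly increasing. Then again $\hat\beta_1$ converges in probability to a nonzero constant.

In both cases the coverage of (5) for $\beta_1$ tends to zero whenever $\hat s/\hat\tau_1=O_p(1)$.

This does not contradict [SUI23], whose single-index assumption excludes these laws. The defect cannot be cured by rescaling or by a sandwich variance.

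### 4.2. Characterization of Robust Losses

A loss is *regular* for a sequence of laws if the following hold.

- (R1) $\ell$ is $C^4$ in $t$, $\ell'$ is jointly continuous, $a\le\ell''\le K$, and $|\ell'''|,|\ell''''|\le K$. Here $a\ge0$, and $a>0$ in regime (ii).
- (R2) $\ell'(0,Y)=O_*(1)$, and $\liminf_n\inf_{\|b\|\le R}\mathbb E\ell'(X^\top b,Y)^2>0$ for every $R$.

Every $\ell_\nu$ is regular, uniformly over bounded $\nu$. Indeed $-\partial_y\ell_\nu'\ge1$, so $\mathbb E\ell_\nu'(X^\top b,Y)^2\ge\sigma_e^2$.

Fix a reference model and a loss that is regular for the single-index member. By Proposition 3, the system (4) at $\kappa_0$ has a unique solution $(\mu_\ell,s_\ell,\eta_\ell)$ with $s_\ell,\eta_\ell>0$. Call $\ell$ *mean-robust* if the minimizer of $\sum_i\ell(X_i^\top b,Y_i)+n\lambda\|b\|^2/2$ satisfies $\hat\beta_1\to0$ in probability under every member of $\mathcal P$.

**Theorem 2.** Suppose $\mu_\ell\ne0$. Then $\ell$ is mean-robust if and only if, on $\mathbb R\times\mathcal Y$,
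$$\ell(t,y)=W(t-\eta_\ell\,\theta y)-\theta yt+C(y)$$
for a working link $W'$, a constant $\theta\ne0$ and a function $C$.

The constant $\theta$ only changes the units of $Y$. Thus even consistency at a null coordinate forces the construction of Section 3.

### 4.3. Asymptotic Validity of the Proposed Confidence Interval

**Theorem 3.** Consider either regime and any working link, under Assumption 1. For every sequence $j=j(n)$ with $\sqrt n\,\epsilon_n\tau_j\beta_j\to0$,
$$\frac{\sqrt n\,\hat\tau_j\,c(\hat\gamma)\,\{\hat\beta_j(\hat\eta)/\hat\mu-\beta_j\}}{(\hat V+\hat\Delta_j)^{1/2}}\ \overset d\to\ \mathcal N(0,1).$$
Hence $\Pr(\beta_j\in\mathcal{CI}_j)\to1-\alpha$.

With $\epsilon_n=n^{-1/2}\log n$, this covers every coordinate with $\tau_j\beta_j=o(1/\log n)$. The offset needs only $o(n^{-1/4})$ accuracy because, by (6), the first-order effect of a wrong offset is again affine in $y$.

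For an asymmetric link, the two sample moments of $Y$ determine $\hat\eta$, $\hat\mu$ and $\hat V$, whatever the noise distribution.

### 4.4. Comparison with Least Squares

In regime (ii), affine working links give rescaled least squares. The smallest value of $V$ among them is
$$V_{\rm LS}=\frac{\sigma_e^2+\mathrm{Var}\{g(Z)-cZ\}}{1-\kappa}.$$

**Proposition 2.** In regime (ii), fix $\gamma$ and $M$, and let $g$ be non-affine. For every $\kappa\in(0,1)$, some working link has a solution of (7) with $V<V_{\rm LS}$. For every $\delta>0$ and all sufficiently small $\kappa$, some working link has a solution with $V<\sigma_e^2+\delta$.

The value $\sigma_e^2$ corresponds to the classical variance of the surrogate estimator. For Poisson regression with $\gamma=2$, the ratio $V_{\rm LS}/\sigma_e^2$ exceeds $360$. The proof of Theorem 3 is uniform over working links with common derivative bounds and over measurable choices of solution. Both may therefore be selected as functions of $(\kappa,\hat\gamma,\hat M)$.

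## 5. Conclusion

In proportional dimension, the surrogate estimator loses the robustness that a correct mean gives it in fixed dimension. An offset proportional to the response restores it, and is the only way to do so among regular losses. It also reduces the SE system to two unknown features of the data.

The results have three limitations. The design is Gaussian. Coefficients with $\tau_j\beta_j$ of constant order are not covered. Finally, the true link in Theorem 3 may be exponential, but the losses we analyze have bounded curvature.

## Appendix A. Supporting Information

### A.1. State Evolution without an Index Assumption

Let $\Sigma=I_p$, let $\ell$ be regular, and let $h\in\mathbb R^p$ be deterministic with $\|h\|\le2$. The loss may depend on $n$ if its constants do not. Let $\hat b$ minimize
$$\sum_{i=1}^n\ell(X_i^\top b,Y_i)+\frac{n\lambda}2\|b\|^2-nh^\top b,\tag{9}$$
and let $A$ be the Hessian at $\hat b$. With $\psi,\chi$ evaluated at $(X^\top m+sQ,Y)$, consider
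$$\mathbb E[X\psi]=\lambda m-h,\qquad \eta(\lambda+\mathbb E\chi)=\kappa,\qquad \eta^2\mathbb E\psi^2=\kappa s^2.\tag{10}$$
An *$\epsilon$-solution* $(m,s,\eta)$ satisfies each equation up to an error of norm at most $\epsilon$. Put $\mathcal K_R=\{\|m\|\le R,\ s,\eta\in[1/R,R]\}$.

**Proposition 3.** Let $m_n=\mathbb E\hat b$, $s_n^2=\mathbb E\|\hat b-m_n\|^2$ and $\eta_n=\mathbb E\,\mathrm{tr}A^{-1}$.

(a) For some $R$ and all large $n$, the triple $(m_n,s_n,\eta_n)$ lies in $\mathcal K_R$ and is an $O(n^{-1/2})$-solution. For deterministic unit $v$, the variables $v^\top(\hat b-m_n)$, $\|\hat b-m_n\|-s_n$ and $\mathrm{tr}A^{-1}-\eta_n$ are $O_*(n^{-1/2})$.

(b) Any two $\epsilon$-solutions in $\mathcal K_R$ are within distance $C_R\epsilon$. This holds in any dimension, with $\kappa$ a free parameter in a compact subset of the range allowed by the regime.

(c) Suppose that $h=0$, the loss is fixed, and $Y$ depends on $X$ through $k$ orthonormal directions by a fixed kernel. Then (10), posed in $\mathbb R^k$ at $\kappa_0$, has a unique solution with $s,\eta>0$, and $(m_n,s_n,\eta_n)$ converges to it.

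*Proof.* (a) We use Lemmas 2–4 and their notation, and drop the subscript $n$.

By (L1) and (L3), deleting one observation changes each of $v^\top\hat b$, $\|\hat b-m\|^2$ and $\mathrm{tr}A^{-1}$ by $O_*(n^{-1})$. For the second, note that $(b_0-m)^\top A_0^{-1}x$ is conditionally Gaussian with standard deviation $O_*(n^{-1})$. By Lemma 3, all three are within $O_*(n^{-1/2})$ of their means, which are bounded.

Take $\psi,\chi$ with parameter $\eta$. By (3), $\hat\psi=\psi(x^\top\hat b-\eta\hat\psi,y)$. Hence (L2)–(L4) give
$$\hat\psi=\psi(\omega_0,y)+O_*(n^{-1/2}),\qquad \hat d\,x^\top A^{-1}x=\eta\chi(\omega_0,y)+O_*(n^{-1/2}).\tag{11}$$
Write $\hat\psi_i=-\ell'(X_i^\top\hat b,Y_i)$. We take expectations in the first-order condition $\sum_i\hat\psi_iX_i=n(\lambda\hat b-h)$, in its inner product with $\hat b-m$, and in $\mathrm{tr}(A^{-1}A)=p$. Exchangeability and (L2) yield
$$\begin{aligned}\mathbb E[x\hat\psi]&=\lambda m-h,\\ \mathbb E[\hat\psi\,x^\top(b_0-m)]+\eta\mathbb E\hat\psi^2&=\lambda s^2+O(n^{-1/2}),\\ \lambda\eta+\mathbb E[\hat d\,x^\top A^{-1}x]&=\kappa.\end{aligned}\tag{12}$$

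The third line gives $\eta\ge\kappa/(\lambda+K)-o(1)$. The second then gives $\mathbb E\hat\psi^2\le Cs+o(1)$. By (L2),
$$\|\ell'(x^\top m,y)\|_{L^2}\le C(\|\hat\psi\|_{L^2}+s)+o(1),$$
so (R2) bounds $s$ away from zero. This proves membership in $\mathcal K_R$ and the concentration claims.

Let $u$ be the unit vector along $b_0-m$. Then $b_0-m-su=O_*(n^{-1/2})$, and therefore $\mathbb E[uu^\top]\preceq(C/n)I_p$. In (11) and (12) we may thus replace $x^\top(b_0-m)$ by $s\,u^\top x$.

Next, Lemma 4 replaces $u^\top x$ by $Q$ at a cost of $O(n^{-1/2})$. We apply it to $(v^\top x)\psi$, $t\psi$, $\psi^2$ and $\chi$, with $\psi,\chi$ evaluated at $(x^\top m+st,y)$. Its hypothesis holds because $|\psi(\omega,y)|\le|\ell'(\omega,y)|$, and $\psi,\chi$ are $K$-Lipschitz in $\omega$.

This gives the first two equations of (10), and $\mathbb E\hat\psi^2=\mathbb E\psi^2+O(n^{-1/2})$. Since $\mathbb E[Q\psi]=-s\mathbb E\chi$, the middle line of (12) becomes $\eta\mathbb E\psi^2=s^2(\lambda+\mathbb E\chi)+O(n^{-1/2})$. This is the third equation.

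(b) We may assume that $\epsilon$ is small. For each solution put $T=X^\top m+sQ+\eta\psi$ and $r=\|\psi\|_{L^2}$. Then $\psi=-\ell'(T,Y)$, and
$$\eta r=\sqrt\kappa s+O(\epsilon),\qquad \mathbb E[Q\psi]=\lambda s-\sqrt\kappa r+O(\epsilon).\tag{13}$$
Let $\delta$ denote differences between the two solutions, and put $N=\|\delta m\|+|\delta s|+|\delta r|$. By (13), $|\delta\eta|\le C(|\delta s|+|\delta r|+\epsilon)$. By (R1),
$$\mathcal D:=-\mathbb E[\delta T\,\delta\psi]\ge\max\{a\,\mathbb E(\delta T)^2,\ (\delta r)^2/K\}.$$
Cauchy–Schwarz gives $\mathbb E[\delta(\eta\psi)\,\delta\psi]\ge\delta(\eta r)\,\delta r$. Expand $\delta T$ and use (10) and (13). The two terms $\pm\sqrt\kappa\,\delta s\,\delta r$ cancel, leaving
$$\mathcal D+\lambda\{\|\delta m\|^2+(\delta s)^2\}\le C\epsilon N.$$
In regime (i) this gives $N\le C\epsilon$. In regime (ii), we have $\mathbb E[QT]=(1-\kappa)s+O(\epsilon)$ and $\mathbb E[XT]=m-\eta h+O(\epsilon)$. Hence $N\le C(\sqrt{\mathcal D}+\epsilon)$, and again $N\le C\epsilon$.

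(c) By reflection symmetry, $m_n$ lies in the span of the $k$ directions. By (a) and dominated convergence, every limit point solves (10) at $\kappa_0$. Part (b) with $\epsilon=0$ gives uniqueness. ∎

### A.2. Construction of $\tilde\gamma$

The following are moment estimators of the kind used in [SUI23] and [CLM24]. We check that they need no index assumption.

**Lemma 1.** Each of the following satisfies $\tilde\gamma-\gamma=O_p(n^{-1/2})$.

(a) The solution of $h_1(\tilde\gamma)=n^{-1}\sum_iY_i$, if $h_1(\gamma)=\mathbb Eg(\gamma Q)$ is strictly monotone and $h_1'(\gamma_0)\ne0$.

(b) For any link, the solution of $\tilde\gamma^2c(\tilde\gamma)^2=T$. In regime (i), $T=\sum_{i\ne k}Y_iY_kX_i^\top X_k/\{n(n-1)\}$. In regime (ii), $T=\tilde M-\mathrm{RSS}/(n-p)$, where RSS is the residual sum of squares of $Y$ on $X$.

*Proof.* Part (a) is the delta method. For (b), let $\varphi$ be the standard normal density. The function $\gamma c(\gamma)=\int\varphi(z/\gamma)\,dg(z)$ has a positive derivative, so it suffices to show $T=c^2\gamma^2+O_p(n^{-1/2})$.

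In regime (i), $T$ is an unbiased U-statistic. Its variance is $O(n^{-1}+pn^{-2})$ because $\|\mathbb E[Y^2XX^\top]\|\le C$.

In regime (ii), whiten the design and take $\ell=(y-t)^2/2$. Then (10) is solved by $m=c\beta$, $\eta=\kappa/(1-\kappa)$ and $s^2=\eta(M-c^2\gamma^2)$. By Proposition 3 and its proof,
$$\mathbb E[\mathrm{RSS}/n]=\mathbb E\hat\psi^2=(1-\kappa)(M-c^2\gamma^2)+O(n^{-1/2}).$$
Deleting the last observation changes RSS by at most $(y-\omega_0)^2=O_*(1)$, so Lemma 3 finishes the proof. ∎

## Appendix B. Proofs of Main Results

*Proof of Proposition 1.* Take the single-index Gaussian model with the given $\gamma$ and $M$, and let $\kappa_0=\kappa$. By Proposition 3(c), the system (4) for $\ell_\nu$ has a unique solution. Denote its last component by $\eta(\nu)$.

The second equation of (4) confines $\eta(\nu)$ to an interval $[\eta_-,\eta_+]$ that does not depend on $\nu$. Here $\eta_-=\kappa/(\lambda+K)$, while $\eta_+=\kappa/\lambda$ in regime (i) and $\eta_+=\kappa/\{a(1-\kappa)\}$ in regime (ii).

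For $\nu$ in this interval, the solutions lie in a common $\mathcal K_R$. By (6), the solution at $\nu$ is an $O(|\nu-\nu'|)$-solution at $\nu'$. Proposition 3(b) shows that $\eta(\cdot)$ is continuous, so it has a fixed point. There $\mathbb E[Z\psi]=\gamma^2(c-\mu\mathbb E\phi_\eta')$, and (4) is (7).

Now take any solution of (7). It has $\eta\in[\eta_-,\eta_+]$, $\mu=\eta c/\kappa$ and $\kappa s^2\ge\eta^2\sigma_e^2$. It remains to bound $s$ from above.

Let $f=\eta\{\phi_\eta-\phi_\eta(0)\}$. Then $0\le f'\le\rho:=\eta_+K/(1+\eta_+K)<1$, so
$$\mathbb Ef(\omega)^2\le\rho\,\mathbb E[\omega f(\omega)]=\rho\,\mathrm{Var}(\omega)\,\mathbb Ef'(\omega)\le\rho\kappa(\mu^2\gamma^2+s^2).$$
Thus $\sqrt\kappa s=\eta\sqrt V\le C+\sqrt{\rho\kappa}\,s$, which bounds $s$. ∎

*Proof of Theorem 1.* (a) By (6), the function $\bar\psi$ of Lemma 5 is $y-\bar\phi(\mu z+\eta y)$, where $\bar\phi=\mathbb E\phi_\eta(\cdot+sQ)$.

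Suppose it is a polynomial in $y$ for some $z$. Then $\bar\phi$ is a Lipschitz polynomial, hence affine. Gaussian convolution is injective on Lipschitz functions and fixes affine ones, so $\phi_\eta$ is affine. Then $g=\phi_\eta\circ(\mathrm{id}-\eta\phi_\eta)^{-1}$ is affine, a contradiction. Lemma 5 now gives the claim.

(b) By Proposition 3(a) and (c), $\hat\beta_1$ converges to the coordinate $m_1$ of the solution of (10). If $m_1=0$, the corresponding equation reads
$$\mathbb E\big[X_1\,\phi_\eta\big(\mu Z+sQ+\eta g(Z)+\eta\varsigma(X_1)e\big)\big]=0.$$
The function $\phi_\eta$ is convex and non-affine. Its conditional expectation given $X_1$ in this display is therefore strictly increasing in $X_1$. The left side is positive, a contradiction.

Finally, (5) contains $0$ only if $|\hat\beta_1|\le z_{1-\alpha/2}\hat s/(\sqrt{\kappa n}\,\hat\tau_1)$, and this bound tends to zero in probability. ∎

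*Proof of Theorem 2.* Write $(\mu,s,\eta)=(\mu_\ell,s_\ell,\eta_\ell)$, and suppose that $\ell$ is mean-robust. By Lemma 5 with $D=1$, $\bar\psi(z,\cdot)$ is affine on $\mathcal Y$ for almost every $z$.

Fix three points of $\mathcal Y$, and let $f(\omega)$ be the second divided difference of $\psi(\omega,\cdot)$ at these points. Then $f$ is Lipschitz, and by continuity $\mathbb Ef(\mu z+sQ)=0$ for all $z$. Since $\mu\ne0$, this forces $f=0$. Hence $\psi(\omega,y)=\theta(\omega)y-\phi(\omega)$ on $\mathbb R\times\mathcal Y$.

The score $\psi$ is $K$-Lipschitz in $\omega$ for every $y$, and $\mathcal Y$ is unbounded. So $\theta$ is constant, and $0\le\eta\phi'=\eta\chi\le\eta K/(1+\eta K)$. Define $w=\phi\circ(\mathrm{id}-\eta\phi)^{-1}$.

As $\omega$ ranges over $\mathbb R$, so does $t=\omega+\eta\psi$, and $t-\eta\theta y=\omega-\eta\phi(\omega)$. Therefore
$$\ell'(t,y)=-\psi=w(t-\eta\theta y)-\theta y.$$
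This identity and (R1) show that $w$ is a working link. The first two equations of (4) give $\kappa\mu=\theta\eta c$, so $\theta\ne0$.

Conversely, a loss of the stated form is regular for every member of $\mathcal P$ and has $\psi=\theta y-\phi_\eta(\omega)$. The expectations in (10) are then the same for all members. Thus $(\mu\beta,s,\eta)$ is an $o(1)$-solution for each of them. Proposition 3(a) and (b) give $\hat\beta_1\to0$ in probability. ∎

*Proof of Theorem 3.* Write $\epsilon=\epsilon_n$.

**Step 1: Reduction.** Given the data, the probability that $[\tilde\gamma]\ne[\gamma]$ is at most $|\tilde\gamma-\gamma|/\epsilon=o_p(1)$. The same holds for $\tilde M$. We may therefore replace $(\hat\gamma,\hat M)$ by $([\gamma],[M])$, which depends on $U$ only.

It suffices to treat an arbitrary deterministic sequence $(\mu,s,\eta)$ that solves (7) at a pair $(\gamma',M')$ within $O(\epsilon)$ of $(\gamma,M)$. By Proposition 1, it stays in a compact subset of $(0,\infty)^3$. Write $\phi=\phi_\eta$, and note that $\phi'$ and $\phi''$ are bounded.

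In regime (ii) the estimator is equivariant, so we replace $X$ by $\Sigma^{-1/2}X$. The true coefficient becomes $b_*=\Sigma^{1/2}\beta$, and the estimator becomes $\hat b=\Sigma^{1/2}\hat\beta(\eta)$. We use the notation of Lemma 2 with $h=0$, and write $\mathbb E_0$ for expectation over the last observation $(x,y)$.

For a deterministic unit vector $u\perp b_*$, put
$$\xi=u^\top x,\qquad S=\sqrt n\,u^\top\hat b,\qquad S_0=\sqrt n\,u^\top b_0,\qquad \Gamma=g(b_*^\top x)-\phi(\omega_0).$$

**Step 2: Conditional mean of the score.** By (3) and (6), $\hat\psi=y-\phi(x^\top\hat b-\eta\hat\psi)$. Let $\delta_x=\eta_x-\eta$, which is $O_*(\epsilon)$ by (T1) of Lemma 6. Then (L2) and Taylor's theorem give
$$\hat\psi=\{y-\phi(\omega_0)\}\{1-\delta_x\phi'(\omega_0)\}+O_*(\epsilon^2+n^{-3/4}).\tag{14}$$
The main term is affine in $y$. In $\mathbb E_0[\xi\hat\psi]$ we may therefore replace $y$ by $g(b_*^\top x)$, by (1).

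We integrate by parts along $u$, a direction in which $g(b_*^\top x)$ is constant. We have $\partial_u\omega_0=u^\top b_0=O_*(\epsilon)$ and $\partial_u\delta_x=2u^\top A_0^{-1}x=O_*(n^{-1})$. Hence
$$\mathbb E_0[\xi\Gamma]=-u^\top b_0\,\mathbb E_0\phi'(\omega_0),\qquad \mathbb E_0[\xi\delta_x\Gamma\phi'(\omega_0)]=O_*(\epsilon^2).$$
By (T1) and (7), $\mathbb E_0\phi'(\omega_0)=\kappa/\eta-\lambda+O_*(\epsilon)$. Therefore
$$\sqrt n\,\mathbb E_0[\xi\hat\psi]=-(\kappa/\eta-\lambda)S_0+O_*(\sqrt n\epsilon^2+n^{-1/4}),\tag{15}$$
and the remainder tends to zero.

**Step 3: Stein's method.** Let $f$ satisfy $|f|,|f'|,|f''|\le1$. The first-order condition in the direction $u$ and exchangeability give
$$\lambda\mathbb E[Sf(S)]=\sqrt n\,\mathbb E[\xi\hat\psi f(S)].$$
By (T3), $\sqrt n(S-S_0)=\hat\psi\,x^\top\dot b+O_*(\sqrt\epsilon)=O_*(1)$. Expand $f$ at $S_0$ and use (14) and (15). Since $S=O_*(\sqrt n\epsilon)$, we may interchange $\mathbb E[Sf(S)]$ and $\mathbb E[S_0f(S_0)]$. We obtain, uniformly in $f$,
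$$\frac\kappa\eta\,\mathbb E[Sf(S)]=\mathbb E[f'(S_0)\mathcal T]+o(1),\qquad \mathcal T=\mathbb E_0\big[\xi\{y-\phi(\omega_0)\}^2x^\top\dot b\big].$$

Let $\varsigma^2(x)=\mathrm{Var}(y\mid x)$. Then
$$\mathcal T=\mathbb E[\xi\varsigma^2(x)x]^\top\dot b+\mathbb E_0[\xi\Gamma^2x^\top\dot b].$$
The vector $\mathbb E[\xi\varsigma^2(x)x]$ is deterministic, and it is bounded by (A3). So (T2) applies to the first term. Integration by parts along $u$ shows that the second term is $u^\top\dot b\,\mathbb E_0\Gamma^2+O_*(\epsilon)$. By (T1) and (T2),
$$\mathcal T=\frac\eta\kappa V_u+O_*(\sqrt\epsilon),\qquad V_u=\mathbb E[\xi^2\varsigma^2(x)]+\mathbb E\{g(Z)-\phi(\mu Z+sQ)\}^2 .$$
The number $V_u$ is bounded above. It is also bounded away from zero, because for small fixed $t>0$,
$$\mathbb E[\xi^2\varsigma^2]\ge t^2\big\{\sigma_e^2-\|\varsigma^2\|_{L^2}\Pr(|\xi|\le t)^{1/2}\big\}.$$

We have shown that $\mathbb E[Sf(S)]=(\eta/\kappa)^2V_u\mathbb Ef'(S)+o(1)$. For a 1-Lipschitz test function, the Gaussian Stein equation has a solution with $|f|,|f'|,|f''|\le2$ [CGS11, Lemma 2.4]. Consequently
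$$\kappa S/(\eta\sqrt{V_u})\ \overset d\to\ \mathcal N(0,1).$$

**Step 4: Coordinates.** The unit vector $v_j=\tau_j\Sigma^{-1/2}e_j$ satisfies $v_j^\top x=\xi_j$, $v_j^\top\hat b=\tau_j\hat\beta_j$ and $v_j^\top b_*=\tau_j\beta_j$. Write
$$v_j=\sqrt{1-\rho^2}\,u+\rho\,b_*/\gamma,\qquad u\perp b_*,\qquad \rho=\tau_j\beta_j/\gamma\to0.$$
By (T1) and (L1),
$$\sqrt n\,\tau_j(\hat\beta_j-\mu\beta_j)=\sqrt{1-\rho^2}\,S+O_*(\sqrt n\,\epsilon|\rho|)=S+o_p(1).$$
Since $\xi$ is independent of $Z$, we have $\mathbb E[\xi^2\varsigma^2]=\sigma_e^2+\mathbb E[(\xi^2-1)y^2]$. Hence $V_u=\hat V+\Delta_j+O(\epsilon+|\rho|)$. Finally $\eta/\kappa=\mu/c(\gamma')$, and Lemma 7 completes the proof. ∎

*Proof of Proposition 2.* Put $r(q)=g(\gamma q)-\mathbb Eg(Z)-c\gamma q$, which is not zero. Truncate and mollify $g$, then shift and rescale it to match $\mathbb Eg(Z)$ and $c$. This gives smooth functions $k$, arbitrarily close to $r$ in Gaussian $L^2$, with bounded derivatives, $k'\ge-c\gamma$ and $\mathbb Ek'(Q)=0$.

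For $\theta\in(0,1)$ and $s\ge0$, set
$$\gamma_s^2=\gamma^2+s^2,\qquad \mu=1,\qquad \eta=\kappa/c,\qquad \phi(t)=\mathbb Eg(Z)+ct+\theta k(t/\gamma_s).$$
Then $\phi'\ge(1-\theta)c$. Suppose that $\kappa\{1+\theta\sup|k'|/(c\gamma)\}<1$. Then $w=\phi\circ(\mathrm{id}-\eta\phi)^{-1}$ is a working link with $\phi_\eta=\phi$, and the first two equations of (7) hold.

The variable $Q$ is uncorrelated with both $r(Z/\gamma)$ and $k(\omega/\gamma_s)$. With $s=\sqrt{\kappa V}/c$, the third equation therefore reads
$$(1-\kappa)V=\sigma_e^2+\mathbb E\{r(Z/\gamma)-\theta k(\omega/\gamma_s)\}^2 .$$
The right side is the larger one at $V=0$. If it is the smaller one at $V=V_1$, continuity gives a solution with $V<V_1$.

For $V_1=V_{\rm LS}$, Mehler's formula gives $\mathbb E[r(Z/\gamma)r(\omega/\gamma_s)]>0$. It suffices to take $k$ close to $r$ and then $\theta$ small. For $V_1=\sigma_e^2+\delta$, choose $k$ and $\theta$ with $\mathbb E(r-\theta k)(Q)^2<\delta/2$, and let $\kappa\to0$. ∎

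## Appendix C. Technical Lemmas

In the setting of Appendix A.1, write $(x,y)=(X_n,Y_n)$. Let $F_0$ be the objective (9) without this observation, with minimizer $b_0$ and Hessian $A_0$ at $b_0$. Let $\mathbf X_0$ be the design matrix of the first $n-1$ observations. Put
$$\hat\psi=-\ell'(x^\top\hat b,y),\qquad \hat d=\ell''(x^\top\hat b,y),\qquad \omega_0=x^\top b_0,\qquad \eta_x=x^\top A_0^{-1}x,$$
$$B=\mathbf X_0A_0^{-1},\qquad z=Bx,\qquad \ell_k'''=\ell'''(X_k^\top b_0,Y_k).$$

**Lemma 2.** We have $b_0=O_*(1)$, $\hat\psi=O_*(1)$ and $\|A_0^{-1}\|=O_*(n^{-1})$. Moreover, for deterministic unit $v$:

- (L1) $\hat b-b_0=\hat\psi A_0^{-1}x-\frac12\hat\psi^2B^\top(\ell_k'''z_k^2)_k+O_*(n^{-5/4})$, and the middle term is $O_*(n^{-1})$.
- (L2) $x^\top\hat b=\omega_0+\eta_x\hat\psi+O_*(n^{-3/4})$.
- (L3) $\mathrm{tr}A^{-1}=\mathrm{tr}A_0^{-1}+O_*(n^{-1})$ and $\eta_x=\mathrm{tr}A_0^{-1}+O_*(n^{-1/2})$.
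- (L4) $x^\top A^{-1}x=\eta_x/(1+\hat d\eta_x)+O_*(n^{-1/2})$ and $x^\top A^{-1}v=O_*(n^{-1})$.

*Proof.* We have $\|\mathbf X_0\|=O_*(\sqrt n)$. Also $\nabla^2F_0\succeq(n/\Lambda)I_p$ everywhere, for some $\Lambda=O_*(1)$. This is clear in regime (i). In regime (ii) it follows from [HMT11, Proposition 10.4]: the least singular value $\sigma_{\min}$ of an $N\times p$ standard Gaussian matrix with $N\ge p+4$ satisfies
$$\Pr\Big(\sigma_{\min}^{-1}\ge \frac{e\sqrt N\,t}{N-p+1}\Big)\le t^{-(N-p+1)}\qquad(t\ge1).$$
Thus $\|b_0\|\le\Lambda\|\nabla F_0(0)\|/n=O_*(1)$ and $\|B\|=O_*(n^{-1/2})$.

Given the first $n-1$ observations, $x$ is standard Gaussian. Hence $z_k=O_*(n^{-1/2})$ and $\|z\|_4=O_*(n^{-1/4})$. The second claim of (L3) follows from $\|A_0^{-1}\|_F=O_*(n^{-1/2})$.

Since $\nabla F_0(\hat b)=\hat\psi x$, convexity gives $\hat\psi\,x^\top(\hat b-b_0)\ge0$. As $\ell'$ is nondecreasing, $|\hat\psi|\le|\ell'(\omega_0,y)|=O_*(1)$. This bound is the only way in which $y$ enters the proof.

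By Taylor's theorem,
$$\|\nabla F_0(b_0+\hat\psi A_0^{-1}x)-\hat\psi x\|\le K\hat\psi^2\|\mathbf X_0\|\,\|z\|_4^2=O_*(1).$$
Strong convexity gives $\hat b-b_0=\hat\psi A_0^{-1}x+O_*(n^{-1})$. So $\zeta=\mathbf X_0(\hat b-b_0)$ satisfies $\zeta=\hat\psi z+O_*(n^{-1/2})$ and $\|\zeta\|_4=O_*(n^{-1/4})$.

Expanding to the next order, $\hat b-b_0=\hat\psi A_0^{-1}x-B^\top R$, where $R_k=\frac12\ell_k'''\zeta_k^2+O(|\zeta_k|^3)$. The vectors $(\zeta_k^2-\hat\psi^2z_k^2)_k$ and $(\zeta_k^3)_k$ are $O_*(n^{-3/4})$, which proves (L1).

The polynomial $\sum_k\ell_k'''z_k^3$ is odd in $x$, and its gradient $3B^\top(\ell_k'''z_k^2)_k$ is $O_*(n^{-1})$. By the Gaussian Poincaré inequality in $L^q$, the polynomial is $O_*(n^{-1})$. Multiplying (L1) by $x^\top$ gives (L2).

Let $\tilde A=\nabla^2F_0(\hat b)=A_0+\mathbf X_0^\top\mathcal E\mathbf X_0$, where $\mathcal E=\mathrm{diag}(\varepsilon)$. Then $\varepsilon=\hat\psi(\ell_k'''z_k)_k+O_*(n^{-1/2})$, so $\|\varepsilon\|=O_*(1)$ and $\|\mathcal Ez\|=O_*(n^{-1/2})$. The resolvent identity gives
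$$\tilde A^{-1}-A_0^{-1}=-B^\top\mathcal E\mathbf X_0\tilde A^{-1}=-B^\top\mathcal EB+B^\top\mathcal E\mathbf X_0\tilde A^{-1}\mathbf X_0^\top\mathcal EB .$$

The rows $B_k$ of $B$ satisfy $\|B_k\|\le\|B\|$. The last term therefore has trace at most $O_*(1)\|\mathcal EB\|_F^2=O_*(n^{-1})$. Also,
$$\mathrm{tr}(B^\top\mathcal EB)=\hat\psi\sum_k\ell_k'''\|B_k\|^2z_k+O_*(n^{-1}),$$
and the sum is conditionally Gaussian with standard deviation at most $K\sqrt n\|B\|^3=O_*(n^{-1})$. The rank-one update $A=\tilde A+\hat dxx^\top$ changes the trace of the inverse by at most $\|\tilde A^{-1}\|$. This proves (L3).

The first form of the resolvent identity gives $x^\top\tilde A^{-1}x=\eta_x+O_*(n^{-1/2})$ and $x^\top\tilde A^{-1}v=O_*(n^{-1})$. The Sherman–Morrison formula yields (L4). ∎

**Lemma 3.** Let $T$ be a symmetric function of the sample. If $T-T_0=O_*(n^{-1})$ for some function $T_0$ of the first $n-1$ observations, then $T-\mathbb ET=O_*(n^{-1/2})$.

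*Proof.* The $i$th Doob martingale difference of $T$ is unchanged when we subtract the copy of $T_0$ that omits observation $i$. It is therefore $O_*(n^{-1})$. Apply the Burkholder and Minkowski inequalities. ∎

**Lemma 4.** Let $X\sim\mathcal N_p(0,I_p)$. Let $u$ be a random unit vector, independent of $(X,Y)$, with $\mathbb E[uu^\top]\preceq\delta^2I_p$. Suppose that $f(x,y,t)$ is $C^1$ in $t$, that $f(X,Y,0)$ is integrable, and that $\|\partial_tf(X,Y,t)\|_{L^2}\le C(1+|t|)$. Then
$$|\mathbb Ef(X,Y,u^\top X)-\mathbb Ef(X,Y,Q)|\le C'\delta.$$

*Proof.* For a square-integrable $\zeta=\zeta(X,Y)$, let $\zeta_k$ be the coefficient tensors of $\mathbb E[\zeta\mid X]$ in the normalized Hermite expansion. For fixed $u$,
$$\mathrm{Var}(\mathbb E[\zeta\mid u^\top X])=\sum_{k\ge1}\langle\zeta_k,u^{\otimes k}\rangle^2\le\sum_{k\ge1}\|\zeta_k(u,\cdot)\|_F^2 .$$
The average of the right side over $u$ is at most $\delta^2\mathbb E\zeta^2$.

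Put $I_r(t)=1\{t>r\}$ for $r>0$ and $I_r(t)=-1\{t<r\}$ for $r<0$. Then $f(\cdot,t)=f(\cdot,0)+\int\partial_tf(\cdot,r)I_r(t)\,dr$. The difference to be bounded is thus
$$\mathbb E_u\int\mathrm{Cov}\{\partial_tf(X,Y,r),I_r(u^\top X)\}\,dr.$$
Since $\mathrm{Var}\,I_r(Q)\le e^{-r^2/2}$, its absolute value is at most $C\delta\int(1+|r|)e^{-r^2/4}dr$. ∎

**Lemma 5.** In the setting of Section 4.2, let $\bar\psi(z,y)=\mathbb E\psi(\mu_\ell z+s_\ell Q,y)$, where $\psi$ has parameter $\eta_\ell$. Fix $D\ge1$ and $\delta\in(0,1/2]$. Suppose that, for a set of $z$ of positive measure, $\bar\psi(z,\cdot)$ does not agree on $\mathcal Y$ with a polynomial of degree at most $D$. Then some member of $\mathcal P$ has the properties listed in Theorem 1(a), for the estimator with loss $\ell$.

*Proof.* Let $\mathcal A$ be the $L^1$ closure of the variables $\sum_{l=0}^Da_l(Z)Y^l$ with bounded $a_l$. Convergence in $L^1$ implies convergence in $L^1(P_z)$ for almost every $z$ along a subsequence. So for almost every $z$, an element of $\mathcal A$ is $P_z$-almost surely a polynomial of degree at most $D$ in $y$. Since $\bar\psi$ is continuous in $y$, it does not belong to $\mathcal A$.

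By the Hahn–Banach theorem, there is a function $k(z,y)$ with $|k|\le\delta$ such that $\mathbb E[kY^l\mid Z]=0$ for $0\le l\le D$ and $\mathbb E[k\bar\psi]\ne0$. Define
$$\Pr(Y\in dy\mid X)=\{1+\mathrm{sign}(X_1)\,k(Z,y)\}\,P_Z(dy).$$
This law has the required moments and density. It belongs to $\mathcal P$ because $X_1$ is independent of $Z$. The loss remains regular because the density ratio is at least $1/2$.

By Proposition 3(a) and (c), $\hat\beta_1$ converges to the coordinate $m_1$ of the solution of (10). Suppose $m_1=0$. The other components then solve (4), so they equal $(\mu_\ell,s_\ell,\eta_\ell)$. The remaining equation reads
$$0=\mathbb E[X_1\psi]=\mathbb E|X_1|\cdot\mathbb E[k\bar\psi],$$
a contradiction. ∎

**Lemma 6.** In Step 1 of the proof of Theorem 3, put $\dot b=nA_0^{-1}u$. For deterministic unit $v$:

- (T1) $v^\top(b_0-\mu b_*)$, $\|b_0-\mu b_*\|-s$ and $\eta_x-\eta$ are $O_*(\epsilon)$.
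- (T2) $v^\top\dot b=(\eta/\kappa)\,v^\top u+O_*(\sqrt\epsilon)$.
- (T3) $n\,u^\top(\hat b-b_0)=\hat\psi\,x^\top\dot b+O_*(\sqrt\epsilon)$.

*Proof.* Take $h=tu$ in (9), with $|t|\le1$, and write $b_0(t)$ and $A_0(t)$ for the leave-one-out quantities. Let $m=\mu b_*+t(\eta/\kappa)u$. At the triple $(m,s,\eta)$ we have $\psi=Y-\phi(X^\top m+sQ)$, so
$$\mathbb E[X\psi]=c(\gamma)b_*-m\,\mathbb E\phi',\qquad \mathbb E\chi=\mathbb E\phi',\qquad \mathbb E\psi^2=\sigma_e^2+\mathbb E\{g(Z)-\phi\}^2.$$
The pair $(Z,X^\top m+sQ)$ is nondegenerate Gaussian, and its covariance is within $O(\epsilon+t^2)$ of the one used in (7). By (A2), the expectations are smooth in this covariance. So $(m,s,\eta)$ is an $O(\epsilon+t^2)$-solution of (10).

Proposition 3, (L1) and (L3) now give (T1), and also
$$v^\top b_0(t)=\mu v^\top b_*+t(\eta/\kappa)v^\top u+O_*(\epsilon+t^2),\qquad \mathrm{tr}A_0(t)^{-1}=\eta+O_*(\epsilon+t^2).\tag{16}$$

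We next bound the second derivatives in $t$, which we denote by dots. We have $\dot b_0=nA_0^{-1}u$. By (L4), applied to the sample of size $n-1$, each coordinate of $\pi=\mathbf X_0\dot b_0$ is $O_*(1)$. Differentiating,
$$\ddot b_0=-B^\top(\ell_k'''\pi_k^2)_k=O_*(1),\qquad \dot A_0=\mathbf X_0^\top\mathrm{diag}(\ell_k'''\pi_k)\mathbf X_0,$$
$$\ddot A_0=\mathbf X_0^\top\mathrm{diag}(\ell_k''''\pi_k^2+\ell_k'''X_k^\top\ddot b_0)\mathbf X_0 .$$
Both matrices have Frobenius norm $O_*(n^{3/2})$. Therefore
$$\frac{d^2}{dt^2}\mathrm{tr}A_0^{-1}=2\,\mathrm{tr}(A_0^{-1}\dot A_0A_0^{-1}\dot A_0A_0^{-1})-\mathrm{tr}(A_0^{-2}\ddot A_0)=O_*(1).$$

These moment bounds are uniform in $t$. Apply Taylor's formula with integral remainder to (16), between $t=0$ and $t=\sqrt\epsilon$. This gives (T2), and it gives $\mathrm{tr}(A_0^{-1}\dot A_0A_0^{-1})=O_*(\sqrt\epsilon)$ at $t=0$.

Finally, (L1) yields
$$n\,u^\top(\hat b-b_0)=\hat\psi\,x^\top\dot b-\tfrac12\hat\psi^2\,x^\top A_0^{-1}\dot A_0A_0^{-1}x+O_*(n^{-1/4}).$$
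The matrix in the quadratic form is independent of $x$. Its trace is $O_*(\sqrt\epsilon)$ and its Frobenius norm is $O_*(n^{-1/2})$. This proves (T3). ∎

**Lemma 7.** We have $\hat\tau_j/\tau_j\to1$ and $\hat\Delta_j-\Delta_j\to0$ in probability.

*Proof.* Regime (i) follows from Chebyshev's inequality. In regime (ii), let $P$ be the projection onto the other design columns, and let $\mathcal F$ be the $\sigma$-field they generate. Let $\xi\in\mathbb R^n$ collect the sample values of $\xi_j$.

Given $\mathcal F$, the pairs $(\xi_i,Y_i)$ are independent and $\xi\sim\mathcal N_n(0,I_n)$. Also $r=\tau_j\tilde\xi$ with $\tilde\xi=(I-P)\xi$. Since $\|\tilde\xi\|^2\sim\chi^2_{n-p+1}$, the first claim follows.

For $T=n^{-1}\sum_i\tilde\xi_i^2Y_i^2$,
$$\mathbb E[T\mid\mathcal F]=\frac1n\sum_i\big\{(1-P_{ii})^2\,\mathbb E[\xi_i^2Y_i^2\mid\mathcal F]+P_{ii}(1-P_{ii})\,\mathbb E[Y_i^2\mid\mathcal F]\big\}.$$
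Each $P_{ii}$ has a beta distribution that concentrates at $\kappa$. This conditional mean therefore equals $(1-\kappa)M+(1-\kappa)^2\Delta_j+o_p(1)$.

To bound the conditional variance, let $H=(I-P)\,\mathrm{diag}(Y_i^2)\,(I-P)$. Resample each pair given $\mathcal F$. Let $\delta_i$ be the change in $\xi_i$, and let $L$ be the largest squared response among both copies. Replacing pair $i$ changes $T$ by at most
$$Cn^{-1}\big\{|\delta_i|\,|(H\xi)_i|+L(\tilde\xi_i^2+\delta_i^2)\big\}.$$
We have $\|H\|\le L$, and (A3) gives $L+\max_i|\delta_i|=O_*(n^{1/10})$. The Efron–Stein inequality yields $\mathbb E\,\mathrm{Var}(T\mid\mathcal F)\to0$. Hence
$$\hat\Delta_j=\frac{1}{1-\kappa}\Big(\frac{nT}{\|\tilde\xi\|^2}-\tilde M\Big)=\Delta_j+o_p(1).\qquad∎$$

## References

- [BBEY13] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.
- [Bel22] P. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.
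- [BK23] P. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.
- [CGS11] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
- [Cha10] S. Chatterjee. Spin glasses and Stein's method. *Probab. Theory Related Fields*, 2010.
- [CJN18] M. Cattaneo, M. Jansson, W. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *JASA*, 2018.
- [CLM24] X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- [EK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.
- [GMT84] C. Gourieroux, A. Monfort, A. Trognon. Pseudo maximum likelihood methods: theory. *Econometrica*, 1984.
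- [HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- [Lou26] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- [RSU96] P. Rilstone, V. Srivastava, A. Ullah. The second-order bias and mean squared error of nonlinear estimators. *J. Econometrics*, 1996.
- [SC87] L. Stefanski, R. Carroll. Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*, 1987.
- [SC19] P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- [SUI23] K. Sawaya, Y. Uematsu, M. Imaizumi. Moment-based adjustments of statistical inference in high-dimensional generalized linear models. arXiv:2305.17731.
- [Wed74] R. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 1974.
- [YLTL26] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
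- [ZLTL26] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.
- [ZSC22] Q. Zhao, P. Sur, E. Candès. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli*, 2022.
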